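\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\usepackage[authoryear]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\ii}{\mathrm i}
\newcommand{\hd}{\mathrm h}
\newcommand{\tl}{\mathrm t}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Learning by Overshooting: The Exact Train--Test Frontier Beyond the Minimum Norm Interpolator}
\author{Claude}
\date{Autonomous unpublished manuscript}

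\begin{document}
\maketitle

\begin{abstract}
\citet{freeman} showed that, in anisotropic linear regression with $d/n\to\infty$, multiplying the minimum norm interpolator by a constant $c>1$ can lower its test error. The inflated estimator overshoots every training label. We prove that such a loss of fit is unavoidable and find its exact size. For every covariance spectrum on which overfitting the noise is benign, and for every target, we determine the best test error available at each training error, over all algorithms that output a linear predictor without knowing how the problem is oriented. The bounds are non-asymptotic, free of the dimension, and sharp in the leading constant. A single estimator traces the frontier for all targets at once: the real part of ridge regression with a \emph{complex} penalty. As a consequence, some noiseless problems can be learned, but only by linear predictors whose training error diverges. We extend the result to non-Gaussian designs and, under a further spectral condition, to the mean gradient of an arbitrary nonlinear predictor. We also show that a benignly overfitting interpolator can always be matched, up to a vanishing error, using a vanishing fraction of its sample.
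\end{abstract}

\section{Introduction}
This paper concerns the relation between training error and test error in over-parameterized regression. We observe independent pairs
\[
(x_i,y_i)_{i=1}^n,\qquad x_i\sim N(0,\Sigma),\qquad y_i=\beta^Tx_i+\eps_i,\qquad \E[\eps_i\mid x_i]=0,\quad \E[\eps_i^2\mid x_i]\le\sigma^2,
\]
where $\Sigma\in\R^{d\times d}$ and $d>n$. With $X$ the design matrix and $Y$ the vector of labels, an estimator $\theta$ has generalization error and training error
\[
G=\E\big[(\theta-\beta)^T\Sigma(\theta-\beta)\big],\qquad T=\E\Big[\tfrac1n|X\theta-Y|^2\Big].
\]
The minimum norm interpolator $\theta_{MN}=X^T(XX^T)^{-1}Y$ has $T=0$. The Inflation Property of \citet{freeman} says that $c\,\theta_{MN}$, with $c>1$, can have a much smaller $G$. Its training error is $(c-1)^2\E y_1^2$, so for $c>2$ it fits the data worse than the zero vector does.

This looks like a defect of a crude method. Without noise, $\beta$ itself has $G=T=0$. Moreover, anyone who knows $\Sigma$ can then project an estimator onto the set of interpolators, in the $\Sigma$ norm, without increasing its test error. One would expect some better algorithm to obtain the gain of inflation while still fitting the data.

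We show that no such algorithm exists when the orientation of the problem is unknown. Let $(\lambda_j,v_j)$ be the eigenpairs of $\Sigma$, and define $\kappa>0$, $p_j$ and $\pi_j$ by
\begin{equation}\label{eq:kappa}
p_j=\frac{\lambda_j}{\lambda_j+\kappa},\qquad \sum_jp_j=n,\qquad \pi_j=\lambda_j(v_j^T\beta)^2 .
\end{equation}
Whenever overfitting the noise is benign, every algorithm satisfies
\begin{equation}\label{eq:intro}
G+s^2T\ \ge\ (1-o(1))\sum_j\pi_j\,\frac{s^2(1-p_j)^2}{p_j^2+s^2}\qquad\text{for each }s>0 .
\end{equation}
For every $\beta$, equality is attained up to $o(\sigma^2)$ by
\begin{equation}\label{eq:est}
\hat\theta_s=\re\left[X^T\Big(XX^T-\frac{n\hat\tau}{1+\ii s}\,I_n\Big)^{-1}Y\right],
\end{equation}
where $n\hat\tau$ is the median eigenvalue of $XX^T$ and $\ii=\sqrt{-1}$. As $s$ decreases from $\infty$ to $0$, the penalty travels from $0$ to $-n\hat\tau$ along a half circle. Negative ridge regression takes the diameter of that circle, and on the way it meets penalties at which the matrix is singular.

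Two observations explain the result.
\begin{itemize}
\item An estimator in the row space of $X$ is determined by its fitted values. In direction $v_j$, only a fraction $p_j$ of what it fits carries over to a new point. If it fits that component of the labels with a factor $c_j$, it pays $\pi_j(c_j-1)^2$ in training and $\pi_j(1-c_jp_j)^2$ in testing. The best compromise is
\begin{equation}\label{eq:cs}
c_j=c_s(p_j),\qquad c_s(p)=\frac{p+s^2}{p^2+s^2}\ \ge\ 1 .
\end{equation}
So every direction should be inflated, each by its own factor. Noise behaves like a direction with $p=0$ and should be fitted exactly.
\item Ridge regression has training residuals that are roughly proportional to its test residuals. On the half circle the ratio is $\ii/s$. After taking real parts, the real part of the complex test residual gives $G$ and its imaginary part gives $s^2T$.
\end{itemize}

Our results are the following.
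\begin{itemize}
\item Theorem \ref{thm:main} is a finite-sample form of \eqref{eq:intro} and of the optimality of \eqref{eq:est}. It assumes no bound on the dimension or condition number, no spectral gap, and nothing about $\beta$. Outside its range, Prop.~\ref{prop:rest} shows that without noise a training penalty with $s\le1$ costs only constant factors.
\item Theorem \ref{thm:nonlinear} extends the lower bound to algorithms that output arbitrary functions, with training error measured through the mean gradient. Theorem \ref{thm:general} extends the frontier to heavy-tailed designs and to polynomial kernels.
\item The least training error of a consistent algorithm is the limiting average of $(\kappa/\lambda_j)^2$ over the signal (Cor.~\ref{cor:price}). It can diverge on problems that are learnable (Cor.~\ref{cor:spike}). On those problems, every linear estimator that fits the data no worse than zero is asymptotically useless. This includes least squares with any penalty minimized at zero, and any descent method started at zero.
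\item For slowly decaying power laws, the dependence of the test error on $d$ is caused entirely by fitting the data (Cor.~\ref{cor:power}). For every benign spectrum, $o(n)$ samples suffice to match $\theta_{MN}$ (Cor.~\ref{cor:waste}).
\end{itemize}

\subsection{Related Literature}
\citet{bllt} characterized the spectra on which $\theta_{MN}$ absorbs noise harmlessly. The same small eigenvalues act as an implicit ridge penalty, of size $\kappa$ \citep{hastie,chengmontanari}. \citet{kobak} and \citet{tsigler} showed that offsetting this penalty with a negative one can help, and \citet{freeman} showed that rescaling can help. A similar out-of-sample shrinkage is known for principal component scores \citep{lee}. Our splitting of the spectrum into a head and a tail comes from \citet{bllt} and \citet{tsigler}.

The closest work is that of \citet{ranade}, who call small test error with large training error \emph{benign misfitting}. They study a stylized model with one spike, of size $\gamma$, in which all training labels equal one. They compute the trade-off among predictors in the span of the data, and show that good predictors of this kind overshoot the labels when $d/\gamma^2\ll n\ll d/\gamma$. The idea that overshooting can be necessary is theirs. We treat random designs, general spectra and targets, and predictors that need not be in the span or even linear. Cor.~\ref{cor:spike} is the case of our theorems that corresponds to their window. \citet{koren} found a related behavior for one-pass stochastic gradient descent in convex optimization.

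Other trade-offs between training and test error concern the fitting of noise. \citet{cdk} and \citet{chengbarber} take $\Sigma$ known and $\beta$ random, and ask how far the training error may depart from that of the Bayes estimator. \citet{ghosh} and \citet{wang} bound the cost of pushing it below the noise level. The trade-off studied here is present without noise.

Spectral filters that improve on ridge regression are analyzed by \citet{lecoiu}, \citet{krylov}, \citet{zhao} and \citet{cheng}, with test error as the objective. \citet{lu} integrates complex ridge estimators along a contour to estimate a linear functional. Regularizing by an imaginary shift is a classical device for ill-posed equations, and removing the diagonal of a Gram matrix is standard in spectral clustering \citep{abbe}. We use the known fact that equivariant estimators lie in the row space of $X$ \citep{dicker}; see \citet{ayme} for other lower bounds based on rotational invariance.

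\section{Results}
We first fix notation and state the frontier for Gaussian designs. We then enlarge the class of predictors and the class of designs, and finish with consequences.

\subsection{Definitions and Notation}
The data are as in the Introduction, with $\lambda_1\ge\dots\ge\lambda_d>0$. The design is Gaussian except in Section \ref{sec:general}. For real or complex vectors we write $\norm{u}_\Sigma^2=u^*\Sigma u$ on $\CC^d$ and $\norm{w}_n^2=|w|^2/n$ on $\CC^n$. We set $K=XX^T/n$, let $\hat\tau$ be its $\lceil n/2\rceil$-th largest eigenvalue, and let $\Pi$ be the orthogonal projection onto the row space of $X$. If $K$ is singular we put $\hat\theta_s=0$. Constants $c_0,C_0,n_0$ are fixed, $c,C$ may change from line to line, and all are universal unless stated otherwise.

\begin{definition}[Learner]\label{def:learner}
A learner is a measurable, possibly randomized, map $A$ from data sets to $\R^d$. It may be designed with knowledge of $\Sigma$, $\beta$ and the noise law. It is run on covariates rotated by an independent Haar orthogonal matrix $O$ which it does not observe. With $\theta=O^TA(XO^T,Y)$, we set
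\[
G(A)=\E\norm{\theta-\beta}_\Sigma^2,\qquad T(A)=\E\norm{X\theta-Y}_n^2 .
\]
\end{definition}
For rotation-equivariant rules, such as $c\,\theta_{MN}$, ridge regression, gradient descent from zero and $\hat\theta_s$, these are the usual errors on the fixed problem $(\Sigma,\beta)$. For any other rule, a lower bound on $G+s^2T$ holds on average over the problems $(O\Sigma O^T,O\beta)$, and hence on at least one of them.

\begin{definition}[Frontier]\label{def:frontier}
With the notation of \eqref{eq:kappa} and \eqref{eq:cs}, let
\[
G_*(s)=\sum_j\pi_j\big(1-c_s(p_j)p_j\big)^2,\qquad T_*(s)=\sum_j\pi_j\big(c_s(p_j)-1\big)^2,
\]
\[
\Phi(s)=G_*(s)+s^2T_*(s)=\sum_j\pi_j\frac{s^2(1-p_j)^2}{p_j^2+s^2}=\sum_j\pi_j\frac{s^2\kappa^2}{\lambda_j^2+s^2(\lambda_j+\kappa)^2}.
\]
\end{definition}

\begin{definition}[Effective Dimension and Bias]\label{def:delta}
For $t>0$ let
\[
\delta(t)=\frac1n\sum_j\min\Big\{1,\frac{\lambda_j^2}{t^2}\Big\},\qquad B(t)=\sum_j\pi_j\frac{t^2}{\lambda_j^2+t^2}.
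\]
We write $\kappa_s=\kappa\min\{s,1\}$ and $\delta_s=\delta(\kappa_s)$.
\end{definition}
Comparing terms gives
\begin{equation}\label{eq:compare}
\tfrac13B(\kappa_s)\le\Phi(s)\le B(\kappa_s),\qquad \delta(\eta t)\le\eta^{-2}\delta(t)\quad(0<\eta\le1).
\end{equation}
We call a sequence of spectra \emph{benign} if $\delta(\kappa)\to0$. This is the effective rank condition of \citet{bllt} under which noise does not harm $\theta_{MN}$ (see Prop.~\ref{prop:bllt}). For a benign sequence, $\delta_s\to0$ for every fixed $s$.

\subsection{The Exact Frontier}
\begin{theorem}\label{thm:main}
Let $n\ge n_0$, $s>0$ and $\delta_s\le c_0$. Put $\Delta=\delta_s\,(\Phi(s)+\sigma^2)$.
\begin{enumerate}
\item Every learner satisfies $\;G(A)+s^2T(A)\ge(1-C\sqrt{\delta_s})\,\Phi(s)$.
\item The estimator \eqref{eq:est} satisfies
\[
\Big|\sqrt{G(\hat\theta_s)}-\sqrt{G_*(s)}\Big|+s\,\Big|\sqrt{T(\hat\theta_s)}-\sqrt{T_*(s)}\Big|\le C\sqrt\Delta .
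\]
\item Every learner satisfies $\;G(\hat\theta_s)+s^2T(\hat\theta_s)\le G(A)+s^2T(A)+C\Delta$.
\end{enumerate}
\end{theorem}
Thus the curve $s\mapsto(T_*(s),G_*(s))$ is the boundary of what can be achieved. The competitors in part 3 know everything about the problem except its orientation, while $\hat\theta_s$ uses only the data and $s$. Without noise all errors are relative to $\Phi(s)$, so the theorem also determines rates of convergence.

The hypothesis $\delta_s\le c_0$ excludes only the range in which the training error has stopped being the main obstacle.
\begin{proposition}\label{prop:rest}
Let $\Sigma$ be arbitrary, $n\ge n_0$ and $t>0$.
\begin{enumerate}
\item If $\delta(t)\ge C_0$, every learner has $G(A)\ge B(t)/2$, whatever its training error.
\item If $\delta(t)\le c_0$ and $\sigma=0$, some learner has $G(A)+s^2T(A)\le CB(t)$ for all $s\le\min\{1,t/\kappa\}$.
\end{enumerate}
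\end{proposition}
The two conditions on $t$ describe the same threshold at sample sizes that differ by a constant factor. So when $\sigma=0$, $s\le1$ and $\delta_s>c_0$, the penalty $s^2T$ is free up to constant factors in the error and the sample size. We do not identify the leading constant in that range.

\subsection{Nonlinear Predictors}
A nonlinear predictor $f$ can be changed at the $n$ training points without affecting its test error. The overshoot then appears in its response to small displacements. Let $\theta_f=\Sigma^{-1}\E_x[xf(x)]$ be the mean gradient of $f$, so that
\[
x_i^T\theta_f=\frac{d}{du}\,\E_xf(x+ux_i)\Big|_{u=0}.
\]
For the true regression function this derivative is $\beta^Tx_i$.

\begin{theorem}\label{thm:nonlinear}
Let $A$ be a possibly randomized algorithm that outputs a function on $\R^d$, jointly measurable in the data and its argument. With $O$ as in Def.~\ref{def:learner} and $f(x)=A(XO^T,Y)(Ox)$, put
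\[
G(A)=\E\big(f(x)-\beta^Tx\big)^2,\qquad T(A)=\E\norm{X\theta_f-Y}_n^2 .
\]
If $n\ge n_0$, $\delta_s\le c_0$ and $S=\sum_{j\ge n+9}\lambda_j^2>0$, then
\[
G(A)+s^2T(A)\ge\Big(1-C\sqrt{\delta_s}-C\kappa_s/\sqrt S\Big)\,\Phi(s).
\]
\end{theorem}
For linear $f$ these definitions agree with Def.~\ref{def:learner}. When the error terms are small, a neural network therefore has no advantage over $\hat\theta_s$ in this trade-off.

\subsection{Non-Gaussian Design}\label{sec:general}
Here $x$ has an arbitrary law and $\Sigma=\E xx^T$.
\begin{assumption}\label{ass:general}
For some $q\ge4$ and $L\ge1$:
\begin{enumerate}
\item $\norm{u^Tx}_{L^q}\le L\norm u_\Sigma$ for all $u\in\R^d$.
\item For every $t>0$, the spectral projection $P_t$ of $\Sigma$ onto the eigenvalues at most $t$ satisfies
$\big\lVert\,|P_tx|^2-\tr(P_t\Sigma)\big\rVert_{L^q}\le L\sqrt{n\tr(P_t\Sigma^2)}$.
\end{enumerate}
\end{assumption}
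This holds when $\Sigma^{-1/2}x$ has independent standardized entries with bounded moments of order $2q$ \citep[Lemma B.26, together with Rosenthal's inequality]{bai}. That includes the chi-squared, Laplace and exponential laws simulated by \citet{freeman}. It also holds for the feature map of a polynomial inner product kernel of bounded degree, with uniform data on a sphere. There part 1 is hypercontractivity \citep{beckner}, and $|P_tx|^2$ is constant.

\begin{theorem}\label{thm:general}
Consider a sequence of problems satisfying Assumption \ref{ass:general} with $q,L$ fixed and $n\to\infty$, and let $s=s_n$ satisfy $n^{2/q}\delta_s\log n\to0$. Then every learner has $G(A)+s^2T(A)\ge(1-o(1))\Phi(s)$, and
\[
\Big|\norm{\hat\theta_s-\beta}_\Sigma-\sqrt{G_*(s)}\Big|+s\,\Big|\norm{X\hat\theta_s-Y}_n-\sqrt{T_*(s)}\Big|=o_{\P}\Big(\sqrt{\Phi(s)+\sigma^2}\Big).
\]
\end{theorem}

\subsection{The Price of Consistency}
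We return to Gaussian designs, and take limits as $n\to\infty$.

\begin{corollary}\label{cor:price}
Suppose $\norm\beta_\Sigma=1$ and $(1+\sigma^2)\delta(\kappa)\to0$. Suppose the law giving mass $\pi_j$ to $p_j$ converges to the law of a random variable $p\in[0,1]$.
\begin{enumerate}
\item If $G(A_n)\to0$, then $\liminf T(A_n)\ge\E(1/p-1)^2$. When this number is finite, it is attained by $\hat\theta_{s_n}$ for some $s_n\to0$, with $G(\hat\theta_{s_n})\to0$.
\item If $\E\eps_1^2\to\sigma_0^2<\infty$, then for fixed $c\in\R$ and $s>0$,
\[
G(c\,\theta_{MN})+s^2T(c\,\theta_{MN})-\Phi(s)\ \to\ \E\big[(p^2+s^2)(c-c_s(p))^2\big]+s^2(c-1)^2\sigma_0^2 .
\]
\end{enumerate}
\end{corollary}
By part 2, inflation by a scalar $c\ne1$ is optimal for the weight $s$ exactly when $\sigma_0=0$ and $c_s(p)=c$ almost surely. This allows $p$ at most two values.

\citet{freeman} obtains consistency by inflation under conditions which include $\tr\Sigma=d$, $\lambda_1\le d/(8n)$ and $(1+\sigma^2)n\tr(\Sigma^2)/d^2\to0$. These give $\kappa\sim d/n$ (see \eqref{eq:kappalower}), so the corollary applies with $p\le1/9$. Every consistent learner in that setting has training error at least $64-o(1)$ times the signal variance. The next result shows that the price can diverge.

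\begin{corollary}[One Spike]\label{cor:spike}
Let $\Sigma=\operatorname{diag}(\gamma,1,\dots,1)$, $\beta=v_1/\sqrt\gamma$, $\sigma=O(1)$ and $d/\gamma^2\ll n\ll d/\gamma$. Every learner satisfies
\[
\sqrt{G(A)}+\frac{n\gamma}{d}\sqrt{T(A)}\ \ge\ 1-o(1),
\]
and every point of this boundary is attained in the limit by some $\hat\theta_{s_n}$. If $\gamma=o(\sqrt d)$, the inequality also holds for the algorithms of Theorem \ref{thm:nonlinear}.
\end{corollary}

\begin{corollary}[Power Laws]\label{cor:power}
Let $\lambda_j=j^{-a}$ and $\pi_j=j^{-1-b}$ for $j\le d$, where $\frac12<a<1$ and $0<b<2a$, and let $\sigma=0$. If $n$ and $d/n$ are large enough, then $\kappa\asymp d^{1-a}/n$ and, for every $M>0$,
\[
\inf_{A:\,T(A)\le M}G(A)\ \asymp\ \max\Big\{n^{-b},\ \min\big\{1,\ \kappa^{b/a},\ (\kappa^2/M)^{b/(2a-b)}\big\}\Big\}.
\]
The constants depend only on $a$ and $b$.
\end{corollary}
With no limit on the training error the rate is $n^{-b}$, however large $d$ is. With any fixed limit, the error stays bounded away from zero once $d\ge n^{1/(1-a)}$.

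\begin{corollary}[Benign Overfitting Wastes the Sample]\label{cor:waste}
For every benign sequence of spectra there are $m=o(n)$ and $s=s_n$ such that, uniformly in $\beta$ and the noise law,
\[
G(\hat\theta_s\text{ from $m$ samples})\le(1+o(1))\,G(\theta_{MN}\text{ from $n$ samples})+o(1)\,\sigma^2 .
\]
\end{corollary}

\section{Proof Sketch}
This section is informal. Put both errors into one vector,
\begin{equation}\label{eq:D}
D(\theta)=\big(\beta-\theta,\ s(X\theta-Y)\big)\ \in\ \mathcal H=(\R^d,\norm\cdot_\Sigma)\oplus(\R^n,\norm\cdot_n),
\end{equation}
so that $G+s^2T=\E\norm{D(\theta)}^2$. Averaging over $O$ lets us assume that $\theta$ is in the row space of $X$. Then $D(\theta)$ ranges over an affine subspace of $\mathcal H$, and we need its distance from the origin.

The small eigenvalues add about $\kappa$ to the diagonal of $K$. For a fixed vector $e$ this gives $KXe\approx X(\Sigma+\kappa)e$, once $Xe$ has been corrected slightly to cancel the fluctuations along the large eigenvalues (Lemma \ref{lem:correct}). We use this relation twice.

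First, it shows that ridge regression with penalty $\zeta-\kappa$ on $K$ has error close to $e=\zeta(\Sigma+\zeta)^{-1}\beta$. Take $\zeta=\kappa\,\ii s/(1+\ii s)$ and write $e=e'+\ii e''$. Then $D(\hat\theta_s)\approx(e',Xe'')$.

Second, this choice of $\zeta$ gives $\Sigma e'=s(\Sigma+\kappa)e''$. It follows that $(e',K^{-1}X(\Sigma+\kappa)e'')$ is exactly normal to the affine subspace, and by the same relation it is also close to $(e',Xe'')$. A point of an affine subspace which is close to a normal vector is nearly the closest point to the origin.

A nonlinear predictor can use one further invariant of the test point, its distance to the row space. Lemma \ref{lem:radial} shows that this distance fluctuates too much to help.

\section{Proofs}
We work in the eigenbasis of $\Sigma$. Given a level $\rho>0$, put $\delta=\delta(\rho)$. Split the coordinates into the head $\{j:\lambda_j>\rho\}$, of size $k$, and the tail, marked by subscripts $\hd$ and $\tl$. Define
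\[
\hat\Sigma_\hd=\frac{X_\hd^TX_\hd}n,\qquad \tau=\frac{\tr\Sigma_\tl}n,\qquad W=\frac{X_\tl X_\tl^T}n-\tau I,\qquad\text{so that}\quad K-\tau I=\frac{X_\hd X_\hd^T}n+W .
\]
By the definition of $\delta$,
\begin{equation}\label{eq:sizes}
k\le n\delta,\qquad \tr\Sigma_\tl^2\le n\delta\rho^2 .
\end{equation}

\subsection{Results from Linear Algebra}
\begin{lemma}\label{lem:tau}
If $\rho\le\kappa$ then $|\tau/\kappa-1|\le\delta$. If $\rho\ge\kappa$ then $\tau\le2\rho$. If $\delta\le1/8$ then
\[
|\hat\tau-\tau|\le\min\big\{\norm W,\ 2\norm W_F/\sqrt n\big\}.
\]
\end{lemma}
\begin{proof}
By \eqref{eq:kappa},
\[
1-\frac\tau\kappa=\frac1n\sum_{j\le k}p_j-\frac1n\sum_{j>k}\frac{\lambda_j^2}{\kappa(\lambda_j+\kappa)} .
\]
If $\rho\le\kappa$, both terms on the right lie in $[0,\delta]$. If $\rho\ge\kappa$, then $\lambda_j\le2\rho p_j$ on the tail, so $\tau\le2\rho$.

Let $\mu_1\ge\dots\ge\mu_n$ be the eigenvalues of $W$ and let $l=\lceil n/2\rceil$. Since $X_\hd X_\hd^T$ is positive semidefinite of rank at most $k$, Weyl's inequalities give $\mu_l\le\hat\tau-\tau\le\mu_{l-k}$. Finally $\mu_{l-k}\le\norm W_F/\sqrt{l-k}$ and $\mu_l\ge-\norm W_F/\sqrt{n-l+1}$, and both $l-k$ and $n-l+1$ are at least $n/4$.
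\end{proof}

Call a number $\Lambda\ge1$ \emph{admissible} if
\begin{equation}\label{eq:adm}
\Sigma_\hd\preceq\Lambda^2\hat\Sigma_\hd,\qquad \norm W\le\Lambda\rho,\qquad \norm{X_\tl\Sigma_\tl X_\tl^T}\le\Lambda^2n\rho^2 .
\end{equation}
For $e\in\CC^d$ and $\eps\in\R^n$ put $r=Xe+\eps$ and $\xi=X^Tr/n-\Sigma e$, and define $Z=Z(e,\eps)\ge0$ by
\begin{equation}\label{eq:Z}
Z^2=|\Sigma_\hd^{-1/2}\xi_\hd|^2+\frac1{\rho^2}\Big(\norm{\xi_\tl}_\Sigma^2+\norm{Wr-X_\tl\Sigma_\tl e_\tl}_n^2+\frac{\norm W_F^2}n\norm r_n^2\Big).
\end{equation}

\begin{lemma}\label{lem:correct}
Let $\Lambda$ be admissible. For every $\alpha\in\CC^n$,
\begin{equation}\label{eq:norm}
\norm{X^T\alpha/n}_\Sigma\le\Lambda\norm{(K-\tau)\alpha}_n+2\Lambda^2\rho\norm\alpha_n .
\end{equation}
Moreover there is $\tilde r\in\CC^n$ such that
\begin{equation}\label{eq:correct}
\norm{\tilde r-r}_n\le\Lambda Z,\qquad \norm{X^T\tilde r/n-\Sigma e}_\Sigma\le2\Lambda^2\rho Z,\qquad \norm{(K-\tau)\tilde r-X\Sigma e}_n\le2\Lambda^2\rho Z .
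\end{equation}
\end{lemma}
\begin{proof}
By \eqref{eq:adm}, $\norm{X_\tl^T\alpha/n}_\Sigma\le\Lambda\rho\norm\alpha_n$ and
\[
\norm{X_\hd^T\alpha/n}_\Sigma\le\Lambda\norm{X_\hd X_\hd^T\alpha/n}_n=\Lambda\norm{(K-\tau-W)\alpha}_n .
\]
Adding these gives \eqref{eq:norm}.

Let $u=X_\hd\hat\Sigma_\hd^{-1}\xi_\hd$ and $\tilde r=r-u$. Then $\norm u_n^2=\xi_\hd^*\hat\Sigma_\hd^{-1}\xi_\hd\le\Lambda^2Z^2$, and $X_\hd^T\tilde r/n=\Sigma_\hd e_\hd$ exactly. Hence
\[
X^T\tilde r/n-\Sigma e=\big(0,\ \xi_\tl-X_\tl^Tu/n\big),\qquad (K-\tau)\tilde r-X\Sigma e=(Wr-X_\tl\Sigma_\tl e_\tl)-Wu .
\]
Each has norm at most $\rho Z+\Lambda\rho\norm u_n$.
\end{proof}

\begin{lemma}[Complex Ridge Regression]\label{lem:primal}
Let $\delta\le1/8$ and let $\Lambda$ be admissible. Let $\zeta,z\in\CC$ satisfy
\[
\re\zeta\ge0,\qquad\rho\le|\zeta|\le9\rho,\qquad|\tau+z-\zeta|\le|\hat\tau-\tau|,\qquad\norm{(K+z)^{-1}}\le\Lambda/\rho .
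\]
With $Y=X\beta+\eps$, put $e=\zeta(\Sigma+\zeta)^{-1}\beta$, $\alpha=\zeta(K+z)^{-1}Y$ and $\vartheta=X^T\alpha/(n\zeta)$. Then
\[
\norm{\alpha-r}_n\le C\Lambda^3Z(e,\eps),\qquad\norm{\beta-\vartheta-e}_\Sigma\le C\Lambda^5Z(e,\eps).
\]
\end{lemma}
\begin{proof}
We have $\zeta\beta=(\Sigma+\zeta)e$, so $\zeta Y=\zeta r+X\Sigma e$. Therefore
\[
(K+z)(\tilde r-\alpha)=\big[(K-\tau)\tilde r-X\Sigma e\big]+(\tau+z)(\tilde r-r)+(\tau+z-\zeta)r .
\]
Lemma \ref{lem:tau} gives $|\tau+z|\le10\Lambda\rho$ and $|\tau+z-\zeta|\,\norm r_n\le2\rho Z$. By \eqref{eq:correct}, the right side has norm at most $C\Lambda^2\rho Z$. Hence $\norm{\tilde r-\alpha}_n\le C\Lambda^3Z$, which gives the first claim.

Since $K-\tau=(K+z)-(\tau+z)$, we also get $\norm{(K-\tau)(\tilde r-\alpha)}_n\le C\Lambda^4\rho Z$. Then \eqref{eq:norm} and \eqref{eq:correct} give $\norm{X^T\alpha/n-\Sigma e}_\Sigma\le C\Lambda^5\rho Z$. Divide by $|\zeta|$ and use $\Sigma e/\zeta=\beta-e$.
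\end{proof}

\begin{lemma}[The Normal Vector]\label{lem:dual}
Let $\rho\le\tau$, and let $\Lambda$ be admissible with $K\succeq(\tau/\Lambda)I$. For $b\in\R^d$ put $w=K^{-1}X(\Sigma+\tau)b$. Then
\[
\norm{w-Xb}_n+\tau^{-1}\norm{X^Tw/n-\Sigma b}_\Sigma\le C\Lambda^5Z(b,0).
\]
\end{lemma}
\begin{proof}
Take $\tilde r$ from Lemma \ref{lem:correct} with $r=Xb$. The vector
\[
K(\tilde r-w)=\big[(K-\tau)\tilde r-X\Sigma b\big]+\tau(\tilde r-r)
\]
has norm at most $3\Lambda^2\tau Z$. So $\norm{\tilde r-w}_n\le3\Lambda^3Z$ and $\norm{(K-\tau)(\tilde r-w)}_n\le6\Lambda^3\tau Z$. Apply \eqref{eq:norm} to $\tilde r-w$ and combine with \eqref{eq:correct}.
\end{proof}

\subsection{Results from Probability Theory}
We use four published facts.
\begin{enumerate}
\item[(F1)] A polynomial $P$ of degree at most $6$ in jointly Gaussian variables satisfies $\norm P_{L^2}\le C\norm P_{L^1}$ \citep{janson}.
\item[(F2)] Let $g$ be a standard Gaussian vector and let $h$ be smooth and bounded with bounded gradient. If $V$ is a vector field in the Gaussian Sobolev space $W^{1,2}$, then
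$|\E\langle\nabla h(g),V(g)\rangle|^2\le\E h^2\cdot\E\big[|V|^2+\norm{\nabla V}_F^2\big]$ \citep[Prop.~1.3.1]{nualart}.
\item[(F3)] If $U$ has $n\ge2$ i.i.d.\ rows $u_i$, then $\E\norm U^2\le2n\norm{\E u_1u_1^T}+C\log n\cdot\E\max_i|u_i|^2$ \citep[Theorem 5.48]{vershynin}.
\item[(F4)] Under part 1 of Assumption \ref{ass:general} with $L$ fixed, $\P(\hat\Sigma_\hd\succeq\Sigma_\hd/2)\to1$ if $n\to\infty$ and $k/n\to0$ \citep[Theorem 1.1]{oliveira}.
\end{enumerate}
We also note that if $0\le\mu_j\le\mu$, $M=\sum_j\mu_j$ and $u\ge0$, then concavity of the logarithm gives
\begin{equation}\label{eq:laplace}
\prod_j(1+2u\mu_j)^{-1/2}\le(1+2u\mu)^{-M/(2\mu)} .
\end{equation}

\begin{lemma}\label{lem:gram}
Let $H=\sum_j\mu_jg_jg_j^T$, with $\mu_j,\mu,M$ as above and $g_j$ independent $N(0,I_l)$.
\begin{enumerate}
\item With probability at least $1-2e^{-u}$, $\ \norm{H-MI}\le C\sqrt{(l+u)\sum_j\mu_j^2}+C(l+u)\mu$.
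\item If $m=M/\mu\ge4l$ and $0<t\le c$, then $\P(\lambda_{\min}(H)\le tM)\le(Ct)^{m/4}+2e^{-cm/t}$.
\end{enumerate}
\end{lemma}
\begin{proof}
For a unit vector $\omega$, the form $\omega^TH\omega$ is a sum of independent $\chi^2_1$ variables with weights $\mu_j$. Part 1 is Bernstein's inequality with a union bound over a $1/4$-net of size $9^l$.

By part 1, $\norm H\le M/t$ except with probability $2e^{-cm/t}$. Take a $t$-net of the sphere of size $(3/t)^l\le(3/t)^{m/4}$. If $\norm H\le M/t$ and $\lambda_{\min}(H)\le tM$, then some net point has $\omega^TH\omega\le4tM$. By Chernoff's bound and \eqref{eq:laplace} with $u=1/(8t\mu)$, this has probability at most $(4et)^{m/2}$ for each point. A union bound finishes the proof.
\end{proof}

\begin{lemma}\label{lem:radial}
Let $x\sim N(0,\Sigma)$, let $\Pi$ be a fixed orthogonal projection of rank $n$, and suppose $S=\sum_{j\ge n+9}\lambda_j^2>0$. If $h(x)=F(\Pi x,|x-\Pi x|^2)$ is square integrable and $\Pi v=0$, then
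\[
|v^T\theta_h|\le C\norm h_{L^2}\norm v_\Sigma/\sqrt S .
\]
\end{lemma}
\begin{proof}
By density we may take $F$ smooth with compact support. Let $F_2$ be its derivative in the last argument. Gaussian integration by parts gives $v^T\theta_h=2\E[F_2\,v^Tx]$.

Let $\Sigma'\preceq\Sigma$ be the covariance of $x$ given $\Pi x$. It is supported on $\ker\Pi$, where it is the inverse of the compression of $\Sigma^{-1}$. By interlacing, its $j$-th eigenvalue is at least $\lambda_{n+j}$. Lower its first nine eigenvalues to the ninth, and call the result $\Gamma$. Then $S'=\tr\Gamma^2\ge S$ and $\norm\Gamma^2\le S'/9$.

Write $x=x'+\Gamma^{1/2}g$, with $g$ standard Gaussian on $\ker\Pi$ and independent of $x'$. Put $\omega=\Gamma^{1/2}x$. Then $\nabla_gh=2F_2\,\omega$, so
\[
v^T\theta_h=\E\langle\nabla_gh,V\rangle,\qquad V=(v^Tx)\,\frac{\omega}{|\omega|^2}.
\]
Given $x'$, the vector $\omega$ is Gaussian with covariance $\Gamma^2$. By \eqref{eq:laplace},
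\[
\E\big[e^{-u|\omega|^2}\mid x'\big]\le\det(I+2u\Gamma^2)^{-1/2}\le(1+2uS'/9)^{-9/2}.
\]
Integrating against $u^3\,du/6$ gives $\E[|\omega|^{-8}\mid x']\le C/S'^4$. The Jacobian of $\omega\mapsto\omega/|\omega|^2$ is $|\omega|^{-2}$ times a reflection, so
\[
|V|=\frac{|v^Tx|}{|\omega|},\qquad\norm{\nabla_gV}_F\le\frac{\norm v_\Sigma}{|\omega|}+\frac{|v^Tx|\sqrt{S'}}{|\omega|^2}.
\]
By Cauchy--Schwarz both have second moment at most $C\norm v_\Sigma^2/S'$. The field $V$ has one singular point, in a space of dimension at least nine, so it lies in $W^{1,2}$. Apply (F2) given $x'$, and then Cauchy--Schwarz in $x'$.
\end{proof}

\subsection{Preparatory Results}
\begin{lemma}[Symmetrization]\label{lem:sym}
Let $A$ be a learner with $\mathcal L=G(A)+s^2T(A)<\infty$.
\begin{enumerate}
\item There is a vector $\bar\theta(X,Y)$ in the row space of $X$ with $\E\norm{D(\bar\theta)}^2\le\mathcal L$.
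\item The same holds for a vector $\bar\theta(X)$ when $Y$ is replaced by $X\beta$ in \eqref{eq:D}.
\end{enumerate}
If instead $A$ is as in Theorem \ref{thm:nonlinear}, there is a function $\bar f(x)=F_X(\Pi x,|x-\Pi x|^2)$ with
\[
\E(\bar f(x)-\beta^Tx)^2+s^2\,\E\norm{X\theta_{\bar f}-X\beta}_n^2\le\mathcal L .
\]
\end{lemma}
\begin{proof}
Write $f_O(x)=A(XO^T,Y)(Ox)$, regarding vectors as linear functions. If an orthogonal $Q$ fixes the row space pointwise, then $f_{OQ}(x)=f_O(Qx)$. By invariance of Haar measure, $\E[f_O\mid X,Y]$ and $\E[f_O\mid X]$ are unchanged by every such $Q$. They are therefore functions of $\Pi x$ and $|x-\Pi x|^2$. If they are linear, the choice $Q=2\Pi-I$ shows that their coefficient vectors lie in the row space. The inequalities follow from Jensen's inequality, the linearity of $f\mapsto\theta_f$, and $\E[Y\mid X]=X\beta$.
\end{proof}

\begin{lemma}\label{lem:Z}
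Under Assumption \ref{ass:general}, let $e\in\CC^d$ be deterministic and let $\eps$ be the noise vector. Then $\E[Z(e,\eps)^2\mid X]\le P(X)$, where $P\ge0$ is a polynomial of degree at most $6$ and
\[
\E P\le C_L\,\delta\,(\norm e_\Sigma^2+\sigma^2).
\]
\end{lemma}
\begin{proof}
The quantity $Z^2$ is a sum of squared moduli of affine functions of $\eps$. Given $X$, the $\eps_i$ are independent and centered. So $\E[Z^2\mid X]$ is at most its value when the noise is independent of $X$ with variance $\sigma^2$. This value is $P(X)$, and we may assume that the noise is of this kind. Put $\nu=\norm e_\Sigma^2+\sigma^2$ and let $C$ depend on $L$.

For $M\succeq0$, diagonalizing $M$ and using Minkowski's inequality gives
\begin{equation}\label{eq:mink}
\norm{x^TMx}_{L^{q/2}}\le L^2\tr(M\Sigma).
\end{equation}
Hence $\E[|r_1|^2x_1^TMx_1]\le C\nu\tr(M\Sigma)$. The vector $\xi$ is the centered average of the i.i.d.\ vectors $x_ir_i$, so
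\[
\E|\Sigma_\hd^{-1/2}\xi_\hd|^2\le C\nu k/n,\qquad\E\norm{\xi_\tl}_\Sigma^2\le C\nu\tr(\Sigma_\tl^2)/n .
\]
The $i$-th entry of $Wr-X_\tl\Sigma_\tl e_\tl$ is
\[
W_{ii}r_i+x_{i,\tl}^T\Big(\frac1n\sum_{l\ne i}x_{l,\tl}r_l-\Sigma_\tl e_\tl\Big).
\]
By assumption $\norm{W_{ii}}_{L^4}^2\le C\tr(\Sigma_\tl^2)/n$. The bracket is independent of $x_i$, has mean $-\Sigma_\tl e_\tl/n$, and has covariance at most that of $\xi_\tl$. So the entry has second moment at most $C\nu\tr(\Sigma_\tl^2)/n$.

For $i\ne l$, conditioning on $x_l$ and using \eqref{eq:mink} gives $\norm{W_{il}}_{L^4}^2\le C\tr(\Sigma_\tl^2)/n^2$. Thus $\norm W_F^2/n$ has $L^2$ norm at most $C\tr(\Sigma_\tl^2)/n$, while $\E[\norm r_n^2\mid X]$ has $L^2$ norm at most $C\nu$. Add the four terms of \eqref{eq:Z} and use \eqref{eq:sizes}.
\end{proof}

From now on, $\Lambda=\Lambda(X)$ is the least admissible number, subject to the extra requirement $K\succeq(\tau/\Lambda)I$ when $\tau\ge4\rho$. It is infinite if no such number exists.

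\begin{lemma}\label{lem:Lambda}
For Gaussian designs with $n\ge n_0$ and $\delta\le1/8$, and for deterministic $e$,
\[
\E\big[\Lambda^{10}Z(e,\eps)^2\big]\le C\delta\,(\norm e_\Sigma^2+\sigma^2).
\]
\end{lemma}
\begin{proof}
We first show that $\E\Lambda^{20}\le C$. Apply part 1 of Lemma \ref{lem:gram} with $l=n$ and the tail weights $\lambda_j$, and then with the weights $\lambda_j^2$. By \eqref{eq:sizes}, both $\norm W/\rho$ and $\norm{X_\tl\Sigma_\tl X_\tl^T}/(n\rho^2)$ are at most $C(1+u/n)$ with probability at least $1-4e^{-u}$.

Next apply part 2 to $n\Sigma_\hd^{-1/2}\hat\Sigma_\hd\Sigma_\hd^{-1/2}$, for which $l=k$ and $m=n\ge4k$. When $\tau\ge4\rho$, apply it also to $X_\tl X_\tl^T\preceq nK$, for which $l=n$ and $m=n\tau/\rho\ge4n$. For $n_0$ large these bounds give the required inverse moments.

Gaussian designs satisfy Assumption \ref{ass:general} with $q=4$ and a universal $L$. By Lemma \ref{lem:Z}, Cauchy--Schwarz and (F1), $\E[\Lambda^{10}Z^2]\le C\norm P_{L^2}\le C\,\E P$.
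\end{proof}

\subsection{Main Results}
We begin with a construction common to the three theorems. Take $\rho=\kappa_s/8$ and $c_0\le1/512$, so that $\delta\le64\delta_s\le1/8$. Lemma \ref{lem:tau} gives $7\kappa/8\le\tau\le9\kappa/8$, and in particular $\tau\ge7\rho$. Put
\[
\zeta=\frac{\ii s\,\tau}{1+\ii s},\qquad z=-\frac{\hat\tau}{1+\ii s},\qquad e=\zeta(\Sigma+\zeta)^{-1}\beta=e'+\ii e'' .
\]
Then $\re\zeta>0$ and $\rho\le|\zeta|\le9\rho$. In coordinates,
\[
e_j'=\frac{s^2\tau(\lambda_j+\tau)\,\beta_j}{\lambda_j^2+s^2(\lambda_j+\tau)^2},\qquad e_j''=\frac{s\tau\lambda_j\,\beta_j}{\lambda_j^2+s^2(\lambda_j+\tau)^2},
\]
and therefore
\begin{equation}\label{eq:circle}
\Sigma e'=s(\Sigma+\tau)e'',\qquad s\tau\norm{e''}_\Sigma\le|\zeta|\,\norm e_\Sigma .
\end{equation}
Let $e^*$ be the vector $e$ with $\kappa$ in place of $\tau$. A direct computation gives
\[
e^*_j=\big[\,1-c_s(p_j)p_j+\ii s\,(c_s(p_j)-1)\,\big]\beta_j,\qquad e_j-e_j^*=\Big(\frac\tau\kappa-1\Big)\frac{\lambda_j}{\lambda_j+\zeta}\,e_j^* .
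\]
Writing $\Phi=\Phi(s)$, we obtain
\begin{equation}\label{eq:estar}
\norm{\re e^*}_\Sigma^2=G_*(s),\qquad\norm{\im e^*}_\Sigma^2=s^2T_*(s),\qquad\norm{e-e^*}_\Sigma\le\delta\sqrt\Phi .
\end{equation}

\begin{proposition}\label{prop:path}
Suppose $\Lambda<\infty$. Define $w=K^{-1}X(\Sigma+\tau)e''$ and $v=(I-\Pi)\Sigma e'$, and let $D_0=(e',Xe'')$ and $N=(e',w)$ in $\mathcal H$. Then
\begin{gather}
\norm{D(\hat\theta_s)-D_0}\le C\Lambda^5Z(e,\eps),\qquad\norm{N-D_0}\le C\Lambda^5Z(e'',0),\label{eq:close}\\
\norm v_\Sigma\le s\tau\big(\norm{e''}_\Sigma+C\Lambda^5Z(e'',0)\big),\label{eq:v}\\
\langle D(\theta),N\rangle=\langle D(\hat\theta_s),N\rangle-v^T\theta\qquad\text{for all }\theta\in\R^d .\label{eq:normal}
\end{gather}
\end{proposition}
\begin{proof}
We check the hypotheses of Lemma \ref{lem:primal}. First, $\tau+z-\zeta=(\tau-\hat\tau)/(1+\ii s)$. Second, each eigenvalue $\mu\ge\tau/\Lambda$ of $K$ satisfies
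\[
|\mu+z|=\frac{|\mu-\hat\tau+\ii s\mu|}{\sqrt{1+s^2}}\ge\frac{s\mu}{\sqrt{1+s^2}}\ge\frac{|\zeta|}\Lambda\ge\frac\rho\Lambda .
\]
So the lemma applies, and $\hat\theta_s=\re\vartheta$. This gives $\norm{\beta-\hat\theta_s-e'}_\Sigma\le C\Lambda^5Z(e,\eps)$.

For the training residual, $X\vartheta-Y=-z\alpha/\zeta=\hat\tau\alpha/(\ii s\tau)$. Taking real parts,
\[
s(X\hat\theta_s-Y)=(\hat\tau/\tau)\im\alpha .
\]
The noise is real, so $\im r=Xe''$. By Lemmas \ref{lem:tau} and \ref{lem:primal},
\[
\norm{(\hat\tau/\tau)\alpha-r}_n\le\frac{\hat\tau}\tau\norm{\alpha-r}_n+\frac{|\hat\tau-\tau|}\tau\norm r_n\le C\Lambda^4Z(e,\eps).
\]
This proves the first bound in \eqref{eq:close}. The second is Lemma \ref{lem:dual} with $b=e''$.

By \eqref{eq:circle}, $\Pi\Sigma e'=X^TK^{-1}X\Sigma e'/n=sX^Tw/n$. Hence $v=s(\tau e''+\Sigma e''-X^Tw/n)$, and Lemma \ref{lem:dual} gives \eqref{eq:v}. Finally,
\[
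\langle D(\theta)-D(0),N\rangle=-\theta^T\Sigma e'+s\,\theta^TX^Tw/n=-v^T\theta .
\]
This vanishes at $\hat\theta_s$, which lies in the row space, and \eqref{eq:normal} follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By \eqref{eq:close}, \eqref{eq:estar} and Lemma \ref{lem:Lambda},
\begin{equation}\label{eq:L2}
\E\norm{D(\hat\theta_s)-D_0}^2\le C\Delta,\qquad\E\norm{N-D_0}^2\le C\delta_s\Phi .
\end{equation}
We have $\E\norm{Xe''}_n^2=\norm{e''}_\Sigma^2$. Part 2 follows from the triangle inequality in $L^2$, applied to each component of $D(\hat\theta_s)$, and from \eqref{eq:estar}.

For part 3, let $Q$ be the orthogonal projection of $\mathcal H$ onto the subspace of vectors $D(\theta)-D(0)$ with $\theta$ in the row space. By \eqref{eq:normal}, $QN=0$. For every $\theta$ in the row space, $(I-Q)D(\theta)=(I-Q)D(\hat\theta_s)$, and so
\[
\norm{D(\hat\theta_s)}^2-\norm{D(\theta)}^2\le\norm{QD(\hat\theta_s)}^2\le\norm{D(\hat\theta_s)-N}^2 .
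\]
Take $\theta=\bar\theta$ from part 1 of Lemma \ref{lem:sym}, and use \eqref{eq:L2}.

For part 1, by part 2 of Lemma \ref{lem:sym} we may use the labels $X\beta$, for which $\Delta=\delta_s\Phi$. Since $\E\norm{D_0}^2=\norm e_\Sigma^2$, the bounds \eqref{eq:estar} and \eqref{eq:L2} give
\begin{equation}\label{eq:pair}
\E\langle D(\hat\theta_s),N\rangle\ge(1-C\sqrt{\delta_s})\Phi,\qquad\E\norm N^2\le(1+C\sqrt{\delta_s})\Phi .
\end{equation}
By \eqref{eq:normal} and Cauchy--Schwarz, $\E\langle D(\hat\theta_s),N\rangle=\E\langle D(\bar\theta),N\rangle\le(\mathcal L\cdot\E\norm N^2)^{1/2}$. Together with \eqref{eq:pair} this proves part 1.
\end{proof}

The first component of \eqref{eq:L2} shows that $\E\norm{\beta-\hat\theta_s-\re e^*}_\Sigma^2\le C\Delta$. As $s\to\infty$ we have $\hat\theta_s\to\theta_{MN}$. So, for $\delta(\kappa)\le c_0$, Fatou's lemma gives
\begin{equation}\label{eq:MN}
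\E\norm{\theta_{MN}-\Sigma(\Sigma+\kappa)^{-1}\beta}_\Sigma^2\le C\delta(\kappa)\big(\Phi(\infty)+\sigma^2\big),\qquad\Phi(\infty)=\sum_j\pi_j(1-p_j)^2 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:nonlinear}]
We may assume $\mathcal L=G(A)+s^2T(A)\le\Phi$. Take $\bar f$ from Lemma \ref{lem:sym}, put $\theta=\theta_{\bar f}$, and form $D$ and $\hat\theta_s$ with the labels $X\beta$. The function $\theta^Tx$ is the $L^2$ projection of $\bar f$ onto linear functions, so $\E\norm{D(\theta)}^2\le\mathcal L$.

Given $X$, the function $h(x)=\bar f(x)-\hat\theta_s^Tx$ has the form required in Lemma \ref{lem:radial}, and $v^T\theta_h=v^T\theta$. Theorem \ref{thm:main} gives $\E h^2\le C\Phi$. By \eqref{eq:v}, Lemma \ref{lem:Lambda} and \eqref{eq:circle},
\[
\E\norm v_\Sigma^2\le Cs^2\tau^2\norm{e''}_\Sigma^2\le C\kappa_s^2\Phi .
\]
Lemma \ref{lem:radial} and Cauchy--Schwarz now give $\E|v^T\theta|\le C\kappa_s\Phi/\sqrt S$. By \eqref{eq:normal},
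\[
(\mathcal L\cdot\E\norm N^2)^{1/2}\ge\E\langle D(\theta),N\rangle\ge\E\langle D(\hat\theta_s),N\rangle-C\kappa_s\Phi/\sqrt S,
\]
and \eqref{eq:pair} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
Constants may now depend on $q$ and $L$. We first show that $\Lambda=O_\P(1)$, by the decoupling argument used for kernel matrices by \citet{mei}. The first condition in \eqref{eq:adm} is handled by (F4).

By \eqref{eq:mink}, $\E\max_ix_i^TMx_i\le Cn^{2/q}\tr(M\Sigma)$ for $M\succeq0$. Since $n^{2/q}\delta\log n\to0$, (F3) and \eqref{eq:sizes} give
\[
\E\norm{X_\tl\Sigma_\tl X_\tl^T}\le2n\rho^2+Cn^{2/q}\log n\cdot\tr\Sigma_\tl^2\le Cn\rho^2 .
\]
Let $\tilde X$ be an independent copy of $X$. Applying (F3) given $\tilde X$,
\[
\E\norm{X_\tl\tilde X_\tl^T}^2\le2n\,\E\norm{\tilde X_\tl\Sigma_\tl\tilde X_\tl^T}+Cn^{2/q}\log n\cdot n\tr\Sigma_\tl^2\le Cn^2\rho^2 .
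\]
The off-diagonal part of $X_\tl X_\tl^T$ is four times the average, over subsets $J$ of the sample, of its block indexed by $J\times J^c$. Each block has the law of a submatrix of $X_\tl\tilde X_\tl^T$. Also $\E\max_i|W_{ii}|\le Cn^{1/q}\sqrt\delta\,\rho$. Hence $\E\norm W\le C\rho$ for large $n$.

For the lower bound on $K$, repeat this argument at the level $\eta\rho$ with $\eta\in(0,1)$ fixed. At that level $\tau/\kappa\to1$, $\E\norm W\le C\eta\kappa$ and $K\succeq(\tau-\norm W)I$. So $\limsup\P(\lambda_{\min}(K)<\kappa/2)\le C\eta$, and $\eta$ is arbitrary. This proves $\Lambda=O_\P(1)$.

By Lemma \ref{lem:Z}, both distances in \eqref{eq:close} are now $o_\P(\sqrt{\Phi+\sigma^2})$. By Chebyshev's inequality, $\norm{Xe''}_n=(1+o_\P(1))\norm{e''}_\Sigma$. With \eqref{eq:estar} this proves the claim about $\hat\theta_s$.

For the lower bound, use the labels $X\beta$. By \eqref{eq:normal}, every $\theta$ in the row space satisfies
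\[
\norm{D(\theta)}\ge\norm N-\norm{D(\hat\theta_s)-N}=(1-o_\P(1))\sqrt\Phi .
\]
The right side does not depend on $\theta$, so part 2 of Lemma \ref{lem:sym} completes the proof.
\end{proof}

\subsection{Miscellaneous}
\begin{proof}[Proof of Prop.~\ref{prop:rest}]
For part 1, let $P$ be the projection onto the row space of $X\Sigma^{1/2}$. By the symmetrization in Lemma \ref{lem:sym} (with $s=0$), $G(A)\ge\E|(I-P)\Sigma^{1/2}\beta|^2$. Changing the signs of columns shows that $\E P$ is diagonal.

The columns of $X\Sigma^{1/2}$ are $\lambda_jg_j$ with $g_j$ independent $N(0,I_n)$. With $H_j=\sum_{l\ne j}\lambda_l^2g_lg_l^T$, the Sherman--Morrison formula gives $1-P_{jj}=(1+\lambda_j^2g_j^TH_j^{-1}g_j)^{-1}$. Apply part 1 of Lemma \ref{lem:gram}, with $u=n$, to the smaller weights $\min\{\lambda_l^2,t^2\}$, $l\ne j$. Their sum is at least $(C_0n-1)t^2$. For $C_0$ large we get $H_j\succeq nt^2I$ with probability at least $1/2$. On that event, Jensen's inequality in $g_j$ bounds the conditional mean of $1-P_{jj}$ below by $t^2/(t^2+\lambda_j^2)$. Summing against $\pi_j$ proves part 1.

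For part 2 with $t\le\kappa$, use $\hat\theta_{t/\kappa}$, Theorem \ref{thm:main} and \eqref{eq:compare}. If $t>\kappa$, use ordinary ridge regression. Take $\rho=z=t$ and $\zeta=\tau+t$, which lies in $[t,3t]$ by Lemma \ref{lem:tau}. Then Lemma \ref{lem:primal} applies, $\norm e_\Sigma^2\le9B(t)$, and $Y-X\vartheta=t\alpha/\zeta$. Lemma \ref{lem:Lambda} gives $G(\vartheta)+T(\vartheta)\le CB(t)$.
\end{proof}

\begin{proof}[Proof of Cor.~\ref{cor:price}]
For fixed $s$ we have $\delta_s\to0$, $\Delta\to0$ and $\Phi(s)/s^2\to\E[(1-p)^2/(p^2+s^2)]$. As $s\downarrow0$ this limit increases to $M=\E(1/p-1)^2$. Part 1 of Theorem \ref{thm:main} gives the lower bound. Part 2 gives $\limsup T(\hat\theta_s)\le M$ and $\limsup G(\hat\theta_s)\le s^2M$, and a diagonal argument provides $s_n$.

By \eqref{eq:MN}, $G(c\,\theta_{MN})\to\E(1-cp)^2$, while $T(c\,\theta_{MN})\to(c-1)^2(1+\sigma_0^2)$. The second claim follows from
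\[
(1-cp)^2+s^2(c-1)^2=\frac{s^2(1-p)^2}{p^2+s^2}+(p^2+s^2)(c-c_s(p))^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Cor.~\ref{cor:spike}]
Equation \eqref{eq:kappa} gives $\kappa\sim d/n\gg\gamma$. Fix $u>0$ and take $s=u\gamma/\kappa$. For large $n$, $\delta_s\le1/n+d/(nu^2\gamma^2)$, which tends to zero, and
\[
\Phi(s)\to\frac{u^2}{1+u^2},\qquad\sqrt{G_*(s)}\to\frac{u^2}{1+u^2},\qquad\frac{n\gamma}d\sqrt{T_*(s)}\to\frac1{1+u^2}.
\]
Part 2 of Theorem \ref{thm:main} gives the interior points of the boundary, and a diagonal argument gives its endpoints.

Let $(a,b)$ be a finite limit point of $\big(\sqrt{G(A)},\,n\gamma\sqrt{T(A)}/d\big)$. Part 1 gives $(1+u^{-2})a^2+(1+u^2)b^2\ge1$ for all $u>0$. The infimum of the left side is $(a+b)^2$. For nonlinear predictors use Theorem \ref{thm:nonlinear}, in which $\kappa_s/\sqrt S\sim u\gamma/\sqrt d\to0$.
\end{proof}

\begin{proof}[Proof of Cor.~\ref{cor:power}]
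Constants depend on $a,b$. From $d\lambda_d/(\lambda_d+\kappa)\le n\le\tr\Sigma/\kappa$ we get $\kappa\asymp d^{1-a}/n$. In particular $\kappa n^a$ is large when $d/n$ is large. Summing powers gives
\[
\min\{d,\lfloor t^{-1/a}\rfloor\}\le n\delta(t)\le Ct^{-1/a},\qquad B(t)\asymp\min\{1,t\}^{b/a}\quad(t\ge d^{-a}).
\]
Thus Prop.~\ref{prop:rest} gives $G(A)\ge cn^{-b}$ for every learner. Theorem \ref{thm:main} applies with $s=t/\kappa$ whenever $Cn^{-a}\le t\le\kappa$. Put $t_M=(\kappa^2/M)^{a/(2a-b)}$ and $t_0=\min\{1,\kappa,t_M\}$. The claimed rate is $\max\{n^{-a},t_0\}^{b/a}$, and
\[
s^2M=t^{b/a}(t/t_M)^{2-b/a}.
\]

For the lower bound take $t=\eta t_0$, with $\eta$ a small constant. If $t<Cn^{-a}$, the bound $cn^{-b}$ suffices. Otherwise $T(A)\le M$ implies $G(A)\ge(c-\eta^{2-b/a})\,t^{b/a}$.

For the upper bound take $t=C'\max\{t_M,n^{-a}\}$, with $C'$ large. If $t\le\min\{1,\kappa\}$, then $t_0=t_M$ and $G(\hat\theta_s)+s^2T(\hat\theta_s)\le Ct^{b/a}\le s^2M$. So $\hat\theta_s$ meets the constraint and attains the rate. Otherwise $\min\{1,\kappa\}\le C'\max\{t_0,n^{-a}\}$. In that case $\theta_{MN}$ has $T=0$ and, by \eqref{eq:MN}, $G\le C\min\{1,\kappa\}^{b/a}$.
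\end{proof}

\begin{proof}[Proof of Cor.~\ref{cor:waste}]
Let $\eta=\delta(\kappa)^{1/8}\to0$ and $m=\lceil n\eta^4+\sqrt n\,\rceil$. Primes denote quantities for sample size $m$. For large $n$ we have $\kappa'\ge\kappa$, and we take $s=\eta\kappa/\kappa'\le1$. By \eqref{eq:compare},
\[
\delta_s'=\frac nm\,\delta(\eta\kappa)\le\eta^2,\qquad\Phi'(s)\le B(\eta\kappa)\le(1+\eta^2)\,\Phi(\infty).
\]
The last step uses $(\lambda+\kappa)^2\le(1+\eta^2)(\lambda^2/\eta^2+\kappa^2)$. By part 2 of Theorem \ref{thm:main}, the estimator from $m$ samples has $G\le(1+o(1))\Phi(\infty)+o(1)\sigma^2$. Part 1 at sample size $n$, with $T(\theta_{MN})=0$ and $s\to\infty$, gives $G(\theta_{MN})\ge(1-o(1))\Phi(\infty)$.
\end{proof}

\begin{proposition}\label{prop:bllt}
Let $R_k=(\sum_{j>k}\lambda_j)^2/\sum_{j>k}\lambda_j^2$. Then $\delta(\kappa)\to0$ if and only if $\min_k(k/n+n/R_k)\to0$.
\end{proposition}
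\begin{proof}
Split the spectrum at $\rho=\kappa$. By \eqref{eq:sizes} and Lemma \ref{lem:tau}, $k/n\le\delta$ and $n/R_k\le\delta/(1-\delta)^2$ when $\delta<1$. Conversely, for any $k$, Cauchy--Schwarz gives
$n\ge\sum_{j>k}p_j\ge(\sum_{j>k}\lambda_j)^2/\sum_{j>k}\lambda_j(\lambda_j+\kappa)$. Together with $p_j\le\lambda_j/\kappa$ this yields
\begin{equation}\label{eq:kappalower}
\Big(1-\frac n{R_k}\Big)\frac1n\sum_{j>k}\lambda_j\ \le\ \kappa\ \le\ \frac{\tr\Sigma}n .
\end{equation}
Hence $\delta(\kappa)\le k/n+(n/R_k)(1-n/R_k)^{-2}$ whenever $R_k>n$.
\end{proof}

\end{document}
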